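# Nearly Tight Communication Bounds for Hypernetwork Aggregation with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized personalized federated learning (DPFL) uses hypernetworks to make communication independent of model size. Short messages, however, do not determine the total cost of training. We study that cost when each client's loss, after its personal parameters are optimized, is convex and Lipschitz in the generated model. The norm and the hypernetwork are arbitrary, local computation is unrestricted, and clients share randomness.

Let $P$ be the number of bits in the hypernetwork parameters. Let $Q$ be the number of bits needed to describe an average of generated models, at a resolution set by the target accuracy and the number of clients. At fixed accuracy, we give a protocol that sends $O(Q\sqrt P)$ expected bits per link on every connected graph, up to logarithmic factors in the number of clients. The bound does not involve the model dimension. For two clients, $\Omega(Q)$ bits are necessary for every hypernetwork, and $Q\sqrt P$ bits are necessary for some, up to logarithmic factors. In particular, for hypernetworks whose range is approximately closed under averaging, the worst-case cost at a fixed small accuracy is $\widetilde\Theta(P^{3/2})$.

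## 1 Introduction

In DPFL, clients learn a shared model component over a peer-to-peer network and keep their personal components local. Li et al. [2025] generate the shared component with a hypernetwork and exchange only the hypernetwork's parameters. Their algorithm, DFedHP, is motivated by the claim that this decouples communication from model size. They support the claim with experiments and with a rate of convergence to stationary points.

However, total communication depends on the number of messages as well as their length. A hypernetwork may shorten each message while making agreement harder to reach. This leaves a basic question: *if a model can be described with $P$ bits, how many bits does it take to learn it together?*

The answer involves a second quantity, which we call the *aggregation size* $Q$. It is the number of bits needed to describe a weighted average of generated models. It can be as small as $P$ or exponentially larger. A primal–dual method reaches agreement in $O(Q)$ steps at fixed accuracy, so sending the parameters at each step costs $O(PQ)$ bits. Sending the answer once costs $Q$ bits. We show that the worst-case cost is the geometric mean of these two.

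Our results assume convex Lipschitz losses, shared randomness and unrestricted local computation. They are as follows.

- **An upper bound for every hypernetwork.** We give a protocol, DFedHS, that uses $\widetilde O(Q\sqrt P/\varepsilon^{3/2}+Q/\varepsilon^2)$ expected bits per link for accuracy $\varepsilon$. Here $Q$ is measured at resolution $\Theta(\varepsilon/\log n)$ for $n$ clients. The bound needs no smoothness, no bound on heterogeneity and no spectral gap.
- **A criterion for decoupling.** For two clients, a family of hypernetworks can be trained with $\mathrm{poly}(P)$ bits at every fixed accuracy exactly when its aggregation size is $\mathrm{poly}(P)$ at every fixed resolution.
- **A matching lower bound.** At constant accuracy, the factor $\sqrt P$ is necessary up to logarithms, even for two clients and models of dimension $\mathrm{poly}(Q)$. Learning a model can therefore cost polynomially more than describing any average of models.

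## 2 Related Work

**Hypernetworks in Federated Learning.** Hypernetworks [Ha et al., 2016] have been used for personalization with a server [Shamsian et al., 2021; Chen et al., 2024]. DFedHP [Li et al., 2025] combines them with gossip and partial personalization [Pillutla et al., 2022]. Zhang [2026] gives sharp approximation rates for affine parameter generators. These works do not determine the total number of bits that training requires.

**Communication in Convex Optimization.** Bit complexity as a function of the dimension has been studied since Tsitsiklis and Luo [1987]; see Ghadiri et al. [2024]. Mayekar and Tyagi [2020] characterize gradient precision in $\ell_p$ spaces. Kane et al. [2019] connect distributed classification to the disjointness of convex hulls.

The closest upper bounds exploit particular geometries. Acharya et al. [2019] sparsify mirror descent iterates and obtain communication logarithmic in the dimension for certain norm-bounded classes. Kasiviswanathan [2021] projects Euclidean gradients to a dimension governed by Gaussian width. We know of no earlier bound that covers every norm and every model class without depending on the dimension.

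**Techniques.** Our protocol uses three known devices: exponential weights for solving games [Freund and Schapire, 1999], coding a sample against a shared prior [Harsha et al., 2010; Havasi et al., 2019], and performing expensive communication at random times [Mishchenko et al., 2022]. The new step, Lemma 1, improves the prior by sending one average of models, so no gradient is ever encoded.

The product bound $PQ$ resembles the certificate bound of Aho et al. [1983]. Our lower bound starts from a search version of the clique versus independent set problem [Yannakakis, 1991]. The near-quadratic randomized hardness of that problem is due to Göös et al. [2018]. Our instance follows the pointer constructions of Göös et al. [2015] and Ambainis et al. [2017]. The new step, Lemma 6, combines many instances with almost no increase in aggregation size.

## 3 Methodology

We first state the learning problem and the cost measure, and then describe the protocol.

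### 3.1 Problem Setup

A *$P$-bit hypernetwork* is a public map
$$h:\{0,1\}^P\to X,\qquad \|h(\varphi)\|\le1,$$
where $X$ is a real normed space. The string $\varphi$ contains all shared trainable parameters, including embeddings. For a distribution $\pi$ on $\{0,1\}^P$, write $\bar h(\pi)=\sum_\varphi\pi(\varphi)h(\varphi)$. Let $K$ be the set of all such averages. We replace $X$ by the span of $K$, which is finite-dimensional, and write $\|\cdot\|_*$ for its dual norm.

There are $n\ge2$ clients on a known connected graph. Client $i$ privately holds a loss $F_i(\theta,v_i)$, where $v_i$ is its personal part. The problem is
$$\min_{\theta\in K}F(\theta):=\frac1n\sum_{i=1}^nf_i(\theta),\qquad f_i(\theta):=\inf_{v_i}F_i(\theta,v_i).\tag{1}$$

A protocol ends with all clients holding the same $\hat\theta\in K$. It has *accuracy $\varepsilon$* if, for all losses satisfying Assumption 1 below,
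$$\mathbb EF(\hat\theta)\le\min_KF+\varepsilon .$$
It has *weak accuracy $\varepsilon$* if this holds with $\min_\varphi F(h(\varphi))$ in place of $\min_KF$. Accuracy implies weak accuracy.

The *cost* of a protocol is the expected number of bits crossing a link, maximized over links and losses. Clients share randomness, and silence carries no information.

**Definition 1 (Aggregation Size).** $Q_h(\delta)$ is the least integer $Q\ge1$ such that $K$ contains a $\delta$-net of at most $2^Q$ points. The hypernetwork is *$\delta$-closed* if its own range is a $\delta$-net of $K$. In that case $Q_h(\delta)\le P$.

### 3.2 DFedHS Algorithm

DFedHS stands for decentralized federated learning by hypernetwork sampling. Fix a $\delta$-net $\mathcal A\subset K$ with at most $2^Q$ points, where $Q=Q_h(\delta)$.

**Aggregation Tree.** List the clients in depth-first order along a spanning tree, and halve the list recursively. This gives a binary tree with $d=\lceil\log_2n\rceil+1$ levels whose leaves are the clients. Each node $u$ is an interval of the list and is simulated by its first client. Let $\omega_u=|u|/n$, let $u^+$ be the parent of $u$, and let $o$ be the root.

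**Prices.** For each $(a,a')\in\mathcal A^2$, fix a functional $g$ with $\|g\|_*\le1$ and $\langle g,a-a'\rangle=\|a-a'\|$. Call the resulting set $\mathcal N$. Then $\ln|\mathcal N|\le2Q$, and
$$\max_{g\in\mathcal N}\langle g,y-y'\rangle\ge\|y-y'\|-4\delta\qquad(y,y'\in K).\tag{2}$$

At step $t$, each node $u$ announces parameters $\varphi_u^t$ to its tree neighbors. A node $u\ne o$ and its parent can then both compute
$$\Delta_u^t=h(\varphi_{u^+}^t)-h(\varphi_u^t),\qquad 
g_u^t=\frac{\sum_{g\in\mathcal N}g\,\exp\big(\eta\sum_{s<t}\langle g,\Delta_u^s\rangle\big)}{\sum_{g\in\mathcal N}\exp\big(\eta\sum_{s<t}\langle g,\Delta_u^s\rangle\big)}.\tag{3}$$
The *price* $g_u^t$ penalizes their disagreement. Set $g_o^t=0$. The local objective of node $u$ is
$$L_u^t(y)=-\langle g_u^t,y\rangle+\begin{cases}f_i(y),&u=\{i\},\\[2pt] \sum_{w:\,w^+=u}\frac{\omega_w}{\omega_u}\langle g_w^t,y\rangle,&\text{otherwise.}\end{cases}\tag{4}$$

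**Proposals and Refreshes.** Each node keeps a prior $\mu$ on $\{0,1\}^P$, which its tree neighbors also know. Given $k>0$ and a functional $g$, define
$$\psi_g(y)=\langle g,y\rangle-\frac1k\ln\sum_\varphi\mu(\varphi)e^{k\langle g,h(\varphi)\rangle},\qquad \mu^g(\varphi)=\mu(\varphi)e^{k\psi_g(h(\varphi))}.$$
The function $\psi_g$ is affine, and $\mu^g$ is a probability distribution. Let
$$\Psi(y)=\max_{\|g\|_*\le2}\psi_g(y),$$
and let $g(y)$ be a maximizer chosen by a public rule. These objects depend on $\mu$ but not on the node's loss.

For a local objective $L$, the *proposal* $\pi$ and the *refresh distribution* $\rho$ are
$$\pi=\mu^{g(y^\circ)},\qquad y^\circ\in\arg\min_K(L+\Psi),\tag{5}$$
$$\rho\in\arg\max_{\rho}\ \min_{x\in K}\Big[L(x)+\sum_{a\in\mathcal A}\rho(a)\psi_{g(a)}(x)\Big],\tag{6}$$
where $\rho$ ranges over distributions on $\mathcal A$.

Since $\pi\le e^{4k}\mu$, a sample from $\pi$ is cheap to send. The node scans a fresh shared sequence of independent samples from $\mu$ and accepts $\varphi$ with probability $e^{-4k}\pi(\varphi)/\mu(\varphi)$. It then sends the index of the first accepted sample, which has law exactly $\pi$.

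> **Algorithm 1: DFedHS**
>
> **Input:** number of steps $T$, step sizes $\eta$ and $k$, refresh probability $q$.
>
> **Initialization:** every prior $\mu_u^1$ is uniform.
>
> **For** $t=1,\dots,T$, at every node $u$:
> 1. Form $L_u^t$ by (3)–(4). Compute $\pi_u^t$ and $\rho_u^t$ by (5)–(6), using the prior $\mu_u^t$.
> 2. Draw $\varphi_u^t\sim\pi_u^t$ and send its index to the tree neighbors.
> 3. Toss a fresh shared coin. With probability $q$, draw $a\sim\rho_u^t$, send $a$ to the tree neighbors, and set $\mu_u^{t+1}=(\mu_u^t)^{g(a)}$. Otherwise keep the prior.
>
> **Output:** the root broadcasts the point $\hat\theta\in\mathcal A$ nearest to $\frac1T\sum_t\bar h(\pi_o^t)$. Each client fits its personal part to $\hat\theta$.

## 4 Theoretical Analysis

We make one assumption on the losses. Throughout, $c$ and $C$ denote positive universal constants.

**Assumption 1 (Convex Lipschitz Losses).** Each $f_i$ is finite, convex and $1$-Lipschitz on $K$.

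No convexity in $\varphi$ is required. The assumption covers three readings of $h(\varphi)$.

- *Weights.* The vector $h(\varphi)$ holds the generated weights, and $F_i$ is jointly convex and $1$-Lipschitz in $\theta$.
- *Predictions.* The vector $h(\varphi)$ is the bounded function computed by a generated network of any depth, with the supremum norm. The loss is convex and $1$-Lipschitz in the prediction, and the personal part is an additive correction from a convex set. Then $K$ is the set of ensembles.
- *Loss profiles.* Each client's personalized loss, as a function of $\varphi$, lies in a public family $\mathcal F$ of $[0,1]$-valued functions. Take $h(\varphi)=(f(\varphi))_{f\in\mathcal F}$ with the supremum norm. Each $f_i$ is then a coordinate, and sampling from a mixture that represents $\hat\theta$ gives one $\varphi$ with the same expected loss. This allows arbitrary personal heads, although $Q$ may be large.

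**Theorem 1 (Communication of DFedHS).** *Let $0<\varepsilon\le1$, $d=\lceil\log_2n\rceil+1$ and $Q=Q_h(\varepsilon/(27d))$. Under Assumption 1, for every $P$-bit hypernetwork and every connected graph, there is a protocol with accuracy $\varepsilon$ and cost at most*
$$Cd\left[Q\sqrt{\min\{P,Q\}}\,\Big(\frac d\varepsilon\Big)^{3/2}+Q\Big(\frac d\varepsilon\Big)^2\right].$$

**Theorem 2 (Lower Bounds for Every Hypernetwork).** *Let $h$ be any $P$-bit hypernetwork and let $0<\varepsilon\le1$. Consider a two-client protocol of cost $B$.*

*(a) If it has accuracy $\varepsilon$, then $B\ge(Q_h(16\varepsilon)-3)/4$.*

*(b) If it has weak accuracy $\varepsilon$, then $B\ge c\,\varepsilon^2Q_h(C\varepsilon)/P-C$.*

**Theorem 3 (Optimality of the Factor $\sqrt P$).** *Let $P$ and $Q\ge2$ be integers with $C\log^4Q\le P\le Q$. There is a $P$-bit hypernetwork $h$, with values in a normed space of dimension at most $Q^C$, such that*
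$$Q_h(\delta)\le CQ/\delta^3\qquad(1/Q\le\delta\le1),$$
*and every two-client protocol with accuracy $1/100$ has cost at least*
$$c\,Q\sqrt P/\log^3Q .$$
*When $Q=P$, the same bound holds for weak accuracy $1/100$.*

**Corollary 1 (Closed Hypernetworks).** *Fix $0<\varepsilon\le1/100$ and consider two clients. For large $P$, the worst-case optimal cost of accuracy $\varepsilon$ over all $(\varepsilon/54)$-closed $P$-bit hypernetworks lies between*
$$c_\varepsilon P^{3/2}/\log^3P\qquad\text{and}\qquad C_\varepsilon P^{3/2}.$$
*The same holds for weak accuracy. In the upper bound, the output is a generated model.*

**Remark 1 (When Decoupling Holds).** Theorems 1 and 2 give the criterion stated in the introduction, for either notion of accuracy. A small $P$ is not enough. If $h$ lists the coordinate vectors of $\ell_1^{2^P}$, then $Q_h(\delta)=\Omega(2^P)$ for small constant $\delta$, and training needs exponentially many bits.

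**Remark 2 (Source of the Square Root).** At fixed accuracy, DFedHS sends $O(Q)$ proposals of $O(k)$ bits and $O(P/k)$ refreshes of $Q$ bits. The two costs balance at $k\approx\sqrt P$. Conversely, a method that sends $O(P)$ bits per round, as DFedHP does, needs $\widetilde\Omega(\sqrt P)$ rounds on the instances of Corollary 1, whatever it computes locally.

**Remark 3 (Larger Networks).** The lower bounds hold on a path with any even number of clients. Give one loss to each half and count the bits on the middle link.

The proofs are in the Appendix.

## 5 Conclusion

For convex Lipschitz losses, whether a hypernetwork decouples communication from model size is decided by the description length of averages of its outputs. At fixed accuracy, and up to logarithms and the choice of resolution, training costs between $Q$ and $Q\sqrt P$ bits, and the upper end is attained.

These results concern communication only. DFedHS manipulates distributions over all $2^P$ parameter strings, and the hard instances use a specially constructed norm. The optimal dependence on $\varepsilon$ and efficient implementations for specific architectures remain open.

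## References

[Acharya et al., 2019] J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. *ICML*.

[Aho et al., 1983] A. Aho, J. Ullman, M. Yannakakis. On notions of information transfer in VLSI circuits. *STOC*.

[Ambainis et al., 2017] A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, J. Smotrovs. Separations in query complexity based on pointer functions. *J. ACM*.

[Cesa-Bianchi and Lugosi, 2006] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press.

[Chen et al., 2024] X. Chen, Y. Huang, Z. Xie, J. Pang. HyperFedNet: Communication-efficient personalized federated learning via hypernetwork. arXiv:2402.18445.

[Freund and Schapire, 1999] Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*.

[Ghadiri et al., 2024] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

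[Göös et al., 2015] M. Göös, T. Pitassi, T. Watson. Deterministic communication vs. partition number. *FOCS*.

[Göös et al., 2018] M. Göös, T. S. Jayram, T. Pitassi, T. Watson. Randomized communication versus partition number. *ACM Trans. Comput. Theory*.

[Göös et al., 2020] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *SIAM J. Comput.*

[Ha et al., 2016] D. Ha, A. Dai, Q. Le. Hypernetworks. arXiv:1609.09106.

[Harsha et al., 2010] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*.

[Havasi et al., 2019] M. Havasi, R. Peharz, J. M. Hernández-Lobato. Minimal random code learning. *ICLR*.

[Kalyanasundaram and Schnitger, 1992] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*

[Kane et al., 2019] D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. *COLT*.

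[Kasiviswanathan, 2021] S. Kasiviswanathan. SGD with low-dimensional gradients with applications to private and distributed learning. *UAI*.

[Li et al., 2025] W. Li, Y. Peng, M. Du, F. Sun, X. Wang, L. Shen. Hypernetwork aggregation for decentralized personalized federated learning. *IJCAI*.

[Mayekar and Tyagi, 2020] P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032.

[Mendelson and Vershynin, 2003] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*

[Mishchenko et al., 2022] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*.

[Pillutla et al., 2022] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, L. Xiao. Federated learning with partial model personalization. *ICML*.

[Shamsian et al., 2021] A. Shamsian, A. Navon, E. Fetaya, G. Chechik. Personalized federated learning using hypernetworks. *ICML*.

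[Tsitsiklis and Luo, 1987] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*.

[Yannakakis, 1991] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*

[Zhang, 2026] S. Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157.

## Appendix A: Proof of Theorem 1

Every objective (4) is convex and $2$-Lipschitz. Write $y_u^t=\bar h(\pi_u^t)$ and $\bar y_u=\frac1T\sum_ty_u^t$. The history before step $t$ determines $L_u^t$, $y_u^t$ and $\rho_u^t$. Fix a minimizer $x^*=\bar h(\pi^*)$ of $F$.

**Lemma 1 (One Refresh).** *Let $L$ be convex and $2$-Lipschitz on $K$, and let $\pi,\rho$ be given by (5)–(6). For every $x\in K$,*
$$L(\bar h(\pi))\le L(x)+\sum_a\rho(a)\psi_{g(a)}(x)+4\delta .$$

*Proof.* Let $V=\min_K(L+\Psi)$, $g^\circ=g(y^\circ)$ and $y=\bar h(\pi)$. The map $g\mapsto\psi_g(y^\circ)$ has gradient $y^\circ-y$ at $g^\circ$. Since $g^\circ$ maximizes this map over the dual ball of radius $2$,
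$$\langle g^\circ,y^\circ-y\rangle=2\|y^\circ-y\|.$$
Also $\psi_{g^\circ}(y)=\mathrm{KL}(\pi\|\mu)/k\ge0$. Therefore $\Psi(y^\circ)\ge2\|y^\circ-y\|$, and
$$L(y)\le L(y^\circ)+2\|y^\circ-y\|\le V.$$

The functions $\psi_g$ with $\|g\|_*\le2$ are $2$-Lipschitz, and so is $\Psi$. If $a\in\mathcal A$ is within $\delta$ of $x$, then
$$\psi_{g(a)}(x)\ge\Psi(a)-2\delta\ge\Psi(x)-4\delta .$$
Hence
$$\min_{x\in K}\max_\rho\Big[L(x)+\sum_a\rho(a)\psi_{g(a)}(x)\Big]\ge V-4\delta .$$
The bracket is continuous, convex in $x$ and linear in $\rho$, and both domains are compact and convex. By the minimax theorem, the maximum in (6) is also at least $V-4\delta$. ∎

**Lemma 2 (Local Regret).** *For every node $u$,*
$$\frac1T\,\mathbb E\sum_t\big[L_u^t(y_u^t)-L_u^t(x^*)\big]\le\frac P{qkT}+4\delta .$$

*Proof.* Let $\Phi_t=\sum_\varphi\pi^*(\varphi)\ln\mu_u^t(\varphi)$. Then $\Phi_1\ge-P$ and $\Phi_{T+1}\le0$. Because $\psi_g$ is affine, a refresh with the point $a$ changes $\Phi_t$ by exactly $k\psi_{g(a)}(x^*)$. Conditionally on the history, Lemma 1 gives
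$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{history}]\ge qk\big[L_u^t(y_u^t)-L_u^t(x^*)-4\delta\big].$$
Take expectations and sum over $t$. ∎

**Lemma 3 (Disagreement).** *Let $\eta=\sqrt{Q/T}$. For every $u\ne o$,*
$$\mathbb E\|\bar y_{u^+}-\bar y_u\|\le\frac1T\,\mathbb E\sum_t\langle g_u^t,y_{u^+}^t-y_u^t\rangle+4\delta+8\sqrt{Q/T}.$$

*Proof.* The gains $\langle g,\Delta_u^t\rangle$ lie in $[-2,2]$. For such gains, exponential weights has regret at most $\ln|\mathcal N|/\eta+2\eta T$ on every sequence [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Thus
$$\max_{g\in\mathcal N}\sum_t\langle g,\Delta_u^t\rangle\le\sum_t\langle g_u^t,\Delta_u^t\rangle+4\sqrt{QT}.$$

The conditional mean of $\Delta_u^t$ is $e^t=y_{u^+}^t-y_u^t$. By Hoeffding's lemma, $\mathbb E\exp(\eta\sum_t\langle g,e^t-\Delta_u^t\rangle)\le e^{2\eta^2T}$ for each $g\in\mathcal N$. Summing over $g$ and applying Jensen's inequality gives
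$$\mathbb E\max_{g\in\mathcal N}\sum_t\langle g,e^t-\Delta_u^t\rangle\le4\sqrt{QT}.$$
Add the two bounds, use $\mathbb E\langle g_u^t,\Delta_u^t\rangle=\mathbb E\langle g_u^t,e^t\rangle$, and apply (2) to $\bar y_{u^+}$ and $\bar y_u$. ∎

**Parameters.** Put $\gamma=\varepsilon/(3d)$ and $\delta=\gamma/9$. If $P>Q$, replace $h$ by a $Q$-bit enumeration of $\mathcal A$. The set $\mathcal A$ remains a $\delta$-net of the new convex hull, and the minimum of $F$ rises by at most $\delta$. We may therefore assume $P\le Q$. Choose
$$T=\lceil64Q/\gamma^2\rceil,\qquad k=\sqrt{P\gamma},\qquad q=\frac{\sqrt P}{\gamma^{3/2}T}.$$
Then $q\le1$, $P/(qkT)=\gamma$ and $8\sqrt{Q/T}\le\gamma$.

**Accuracy.** By (4), for any points $y_u\in K$,
$$\sum_u\omega_uL_u^t(y_u)=\frac1n\sum_if_i(y_{\{i\}})+\sum_{u\ne o}\omega_u\langle g_u^t,y_{u^+}-y_u\rangle.\tag{7}$$
In particular, $\sum_u\omega_uL_u^t(x^*)=F(x^*)$. The triangle inequality along each path from the root to a leaf gives
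$$F(\bar y_o)\le\frac1n\sum_if_i(\bar y_{\{i\}})+\sum_{u\ne o}\omega_u\|\bar y_{u^+}-\bar y_u\|.$$
Apply convexity to the first sum and Lemma 3 to the second. Then use (7), Lemma 2 and $\sum_u\omega_u\le d$. This yields
$$\mathbb EF(\bar y_o)\le F(x^*)+d(2\gamma+8\delta).$$
The final rounding and the possible replacement of $h$ add at most $2\delta\le d\delta$. The total error is at most $3d\gamma=\varepsilon$.

**Cost.** The index $I$ of a proposal is geometric with mean $e^{4k}$. The Elias code uses at most $2\log_2I+1$ bits, whose expectation is at most $12k+1$. The expected number of bits that a node sends to one tree neighbor is therefore at most
$$T(12k+1)+qTQ\le C\big(Q\sqrt P\,\gamma^{-3/2}+Q\gamma^{-2}\big).$$

A left child is simulated by the same client as its parent. Route messages between a right child and its parent along the depth-first walk, between the first visits to their two clients. At each level these segments of the walk are disjoint, and the walk uses each link at most twice. Each link therefore serves at most $2d$ edges of the aggregation tree. The final broadcast adds $Q$ bits per link. This proves Theorem 1. ∎

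## Appendix B: Proof of Theorem 2

**(a)** Let $S\subset K$ be a maximal set with pairwise distances greater than $16\varepsilon$. It is a $16\varepsilon$-net, so $|S|\ge2^{Q_h(16\varepsilon)-1}$.

Draw $\theta$ uniformly from $S$, and set $f_1=\|\cdot-\theta\|$ and $f_2=0$. Then $\mathbb E\|\hat\theta-\theta\|\le2\varepsilon$. By Markov's inequality, with probability at least $1/2$ we have both $\|\hat\theta-\theta\|\le8\varepsilon$ and a transcript of at most $4B$ bits.

For fixed randomness, client 2's output depends only on the transcript. Each output is within $8\varepsilon$ of at most one point of $S$. Hence $|S|/2\le2^{4B+1}$, which proves (a).

**(b)** We use the sharp form of Elton's theorem [Mendelson and Vershynin, 2003]. It states that if $x_1,\dots,x_s$ lie in a unit ball and $\mathbb E\|\sum_j\sigma_jx_j\|\ge\kappa s$ for independent random signs, then there is a set $U$ of at least $c\kappa^2s$ indices with
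$$\Big\|\sum_{j\in U}a_jx_j\Big\|\ge c\kappa\sum_{j\in U}|a_j|\qquad\text{for all real }a_j.$$

Let $\delta$ be a constant multiple of $\varepsilon$, fixed below, and let $s=\lfloor(Q_h(\delta)-1)/P\rfloor$. The claim is trivial if $s=0$. Otherwise, there are at most $2^{sP}$ equally weighted averages of $s$ generated models, so these averages do not form a $\delta$-net. Some $\bar h(\pi)$ is farther than $\delta$ from all of them.

Sample $s$ models from $\pi$. By symmetrization, some generated models $x_1,\dots,x_s$ satisfy $\mathbb E\|\sum_j\sigma_jx_j\|\ge\delta s/2$. Elton's theorem gives a set $U$ with $|U|\ge c\delta^2s$ on which the displayed inequality holds with a constant $c_1\delta$.

Given nonempty sets $A_1,A_2\subset U$, let $f_e$ be the distance to $\operatorname{conv}\{x_j:j\in A_e\}$. If the sets are disjoint, then $f_1+f_2\ge2c_1\delta$ everywhere. If they intersect, some generated model has zero loss.

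Take $\delta=20\varepsilon/c_1$. In the intersecting case, both $f_1(\hat\theta)$ and $f_2(\hat\theta)$ are below $c_1\delta$ with probability at least $0.9$. In the disjoint case this never happens. Stopping after $10B$ bits therefore solves set disjointness on $U$ with $10B+O(1)$ bits and error at most $0.2$. That problem needs $\Omega(|U|)$ bits [Kalyanasundaram and Schnitger, 1992], which proves (b). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

Put
$$b=\lfloor\sqrt P/2\rfloor,\qquad R=\lfloor Q/P\rfloor,\qquad J=Rb .$$
Let $\ell$ be the largest power of two not exceeding $c_0\sqrt P/\log^2Q$, for a small constant $c_0$. By taking the constant in the hypothesis large, we may assume that $\ell$ and $Q$ exceed any required constant.

### C.1 A Search Problem

A *grid* has $\ell$ columns of $\ell$ cells. Each cell holds a mark bit, a root bit, and a table of $\ell\log_2\ell$ bits that names one row in every column.

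A *valid* grid is specified by rows $r_1,\dots,r_\ell$ and a column $t$. For $s\ne t$, the cell $(s,r_s)$ has mark $1$. The cell $(t,r_t)$, called the *root cell*, has root bit $1$ and table $(r_1,\dots,r_\ell)$. All other bits are $0$.

The input $z\in\{0,1\}^N$ consists of $J$ grids, arranged in $R$ groups of $b$. Our parameters give $\sqrt Q/8\le N\le Q^3$.

**Lemma 4.** *Let the grids be independent, uniformly random valid grids. A randomized decision tree with $q$ queries that guesses one cell per grid finds, in expectation, at most a fraction $0.1+100q/(J\ell^2)$ of the root cells.*

*Proof.* Single out one grid, and fix the other grids and the tree's randomness. Consider the *rootless* version of this grid, which has marks at all cells $(s,r_s)$ and zeros elsewhere. It is independent of $t$, and it differs from the valid grid only in the cell $(t,r_t)$.

Run the tree on the rootless version, allowing $q_0=\lfloor\ell^2/100\rfloor$ queries to this grid. If it halts, count its guess as one more probe of a cell. Suppose that on the valid grid the tree guesses correctly after at most $q_0$ queries to it. Then the rootless run probes $(t,r_t)$, since the two runs agree until that cell is probed.

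At most $2(q_0+1)/\ell$ columns have more than half their cells probed. In a column with at most half its cells probed so far, a new probe finds the mark with conditional probability at most $2/\ell$. So the expected number of marked cells probed is at most $4(q_0+1)/\ell$.

Since $t$ is independent of this run, it probes $(t,r_t)$ with probability at most $4(q_0+1)/\ell^2\le0.1$. Finally, on the valid input at most $100q/\ell^2$ grids receive more than $q_0$ queries. ∎

Let $m=N^{256}$. For each bit position $\nu$ of $z$, client 1 holds an *address* $\alpha_\nu\in[m]$, and client 2 holds a function $\beta_\nu:[m]\to\{0,1\}$. Together they encode $z_\nu=\beta_\nu(\alpha_\nu)$. We use the following result.

**Lifting Theorem [Göös et al., 2020].** *For every deterministic $B$-bit protocol on these inputs, there is a randomized decision tree with $O(B/\log N)$ queries and the following property. On every $z$, its output is within total variation $o(1)$, as $N\to\infty$, of the protocol's transcript on a uniformly random encoding of $z$.*

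### C.2 Certificates

Given a column $t$, the following procedure verifies a grid.

1. Read all mark and root bits of column $t$. Require no marks and exactly one root bit equal to $1$.
2. Read the table of that cell.
3. In each other column, read the mark of the cell named by the table, and require it to be $1$.

A *certificate* is a string consisting of a column, followed by one pair (address, value) for each bit read in an accepting run, in reading order. The addresses are arbitrary elements of $[m]$. All certificates have the same length. Their set $\mathcal C$ satisfies
$$\log_2|\mathcal C|\le C\ell\log^2Q\le\sqrt P$$
when $c_0$ is small.

For distinct $c,c'\in\mathcal C$, we select a bit $\nu(c,c')$ to which they assign different pairs.

- If they have the same column, take the bit read at their first difference. It is the same bit in both, because their earlier values agree.
- Otherwise, take the unique mark bit that $c'$ reads in the column of $c$. It has value $1$ in $c'$ and value $0$ in $c$.

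Set $M_1(c,c')=1$ if the two addresses at this bit differ, and $M_2(c,c')=1$ if they agree. All other entries, including the diagonals, are $0$.

Extend these matrices to words $w,x\in\mathcal C^b$. Put $M_e(w,x)=M_e(w_j,x_j)$, where $j$ is the first index with $w_j\ne x_j$, and put $M_e(w,w)=0$. Then
$$M_1(w,x)+M_2(w,x)=\mathbf 1\{w\ne x\}.\tag{8}$$

For each group $i\in[R]$, read a word as one certificate per grid of that group. Let $W_{1,i}$ be the set of words whose addresses agree with $\alpha$. Let $W_{2,i}$ be the set of words in which each value equals $\beta_\nu$ at the stated address. Client $e$ knows $W_{e,i}$, and
$$M_e(w,x)=0\qquad(w,x\in W_{e,i}).\tag{9}$$
Indeed, two words in $W_{1,i}$ cannot give different addresses to one bit. Two words in $W_{2,i}$ cannot give it the same address and different values.

If the grids are valid, their true certificates form a word $x_i^*\in W_{1,i}\cap W_{2,i}$. This word identifies every root cell in group $i$.

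### C.3 The Hypernetwork

Put $\tau=1/(4Q)$. The next lemma is needed only to bound the dimension.

**Lemma 5.** *There are matrices $\widetilde M_1,\widetilde M_2$ on $\mathcal C^b\times\mathcal C^b$, of rank at most $Q^C$, whose entries lie in $[-1,1]$ and are within $\tau$ of those of $M_1,M_2$.*

*Proof.* View each word as one string of symbols, each symbol being a column or a pair. Let $S(x)$ consist of the tuples $(u,s,\nu,p)$ such that $us$ is a prefix of $x$ ending in the symbol $s$, and the certificate containing that symbol assigns the pair $p$ to the bit $\nu$.

Let $T_e(w)$ consist of the tuples $(u,s,\nu,p)$ that satisfy three conditions:

- $us_0$ is a prefix of $w$ for a symbol $s_0\ne s$.
- If $s_0$ is a pair, $\nu$ is the bit it describes. If $s_0$ is a column, $\nu$ is a mark bit in that column.
- The address in $p$ differs from (for $e=1$), or equals (for $e=2$), the address assigned to $\nu$ by the certificate containing $s_0$.

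In a common tuple of $S(x)$ and $T_e(w)$, the string $u$ must be the longest common prefix of $w$ and $x$. The bit $\nu$ must then be the one selected in C.2. Hence $M_e(w,x)=|T_e(w)\cap S(x)|$.

All these sets have size at most $Q^C$, and there are at most $3\cdot2^P$ of them. The Johnson–Lindenstrauss lemma preserves all inner products among $n_0$ vectors of squared length at most $s_1$, to within $\tau/2$, in dimension $O(s_1^2\tau^{-2}\log n_0)$. Apply it to the indicator vectors of these sets, and divide the resulting entries by $1+\tau/2$. ∎

A model $\theta=(\theta_1,\dots,\theta_R)$ has coordinates $\theta_i[0]$ and $\theta_i[e,w]$, for $e\in\{1,2\}$ and $w\in\mathcal C^b$. Its norm is
$$\|\theta\|=\sum_i\|\theta_i\|_\infty .$$

For $(i,x)\in[R]\times\mathcal C^b$, let $h_0(i,x)$ vanish outside block $i$. In block $i$, set
$$\theta_i[0]=1,\qquad\theta_i[e,w]=M_e(w,x).$$
Define $h$ in the same way from $\widetilde M_e$.

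There are $R|\mathcal C|^b\le Q\,2^{P/2}\le2^P$ arguments. Repeating values if necessary makes $h$ a $P$-bit hypernetwork. Its values have norm $1$, span a space of dimension at most $Q^C$, and lie within $\tau$ of the corresponding values of $h_0$.

### C.4 The Aggregation Size

**Lemma 6.** *Let $M\in\{M_1,M_2\}$ and $0<\kappa\le1/2$. For every distribution $\pi$ on $\mathcal C^b$, the function*
$$G(w)=\sum_x\pi(x)M(w,x)$$
*can be described to uniform error $5\kappa$ with $CP/\kappa^3$ bits.*

*Proof.* Here prefixes consist of whole certificates. Write $\pi[u]$ for the mass of the words extending $u$. Call $u$ *heavy* if $\pi[u]\ge\kappa$, and *light* otherwise. There are at most $1/\kappa$ heavy prefixes of each length.

Record the tree of heavy prefixes. For each heavy $u$, record $\pi[u]$ to within $\kappa^2$. Also record, to within $\kappa$,
$$\sigma(u)=\sum_{x\text{ not extending }u}\pi(x)M(w,x),$$
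which has the same value for all $w$ extending $u$. These records take $O\big((b/\kappa)(\sqrt P+\log(1/\kappa))\big)$ bits.

For a heavy $u$ of length less than $b$, let $\lambda(u)$ be the total mass of its light children. This is the probability that $u$ is the longest heavy prefix of a random word. Hence $\sum_u\lambda(u)\le1$, and at most $1/\kappa$ prefixes have $\lambda(u)\ge\kappa$.

For each such prefix, record $\lambda(u)$ to within $\kappa$. Also record $O(\sqrt P/\kappa^2)$ certificates drawn from the conditional distribution of its light children. By Hoeffding's inequality and a union bound over $c\in\mathcal C$, they can be chosen to estimate the conditional mean of every $M(c,\cdot)$ to within $\kappa$. This takes $O(P/\kappa^3)$ bits in total.

Now let $u$ be the longest heavy prefix of a word $w$. If $u=w$, then $G(w)=\sigma(u)$. Otherwise, let $c$ be the next certificate of $w$. Then
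$$G(w)=\sigma(u)+\sum_{c'}\pi[uc']M(c,c')+r,\qquad0\le r\le\pi[uc]<\kappa .$$
The records give $\sigma(u)$ to within $\kappa$, and the sum over heavy children to within $\kappa$. They give the sum over light children to within $2\kappa$, where we use the estimate $0$ if $\lambda(u)<\kappa$. Dropping $r$ brings the total error to at most $5\kappa$. ∎

To describe an average of values of $h_0$, round its $R$ block masses down to multiples of $\kappa/R$. This takes $O(R/\kappa)$ bits and causes error at most $\kappa$. Then apply Lemma 6 to both matrices and to the conditional distribution in each block. The total error is at most $6\kappa$, and the total length is $O(RP/\kappa^3)$.

Passing to $h$ adds error $\tau$, and moving the centers into $K$ at most doubles the radius. Take $\kappa=\delta/24$. For $\delta\ge1/Q$ we have $12\kappa+2\tau\le\delta$, and hence $Q_h(\delta)\le CQ/\delta^3$.

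### C.5 The Reduction

Client $e$ uses the loss
$$f_e(\theta)=\sum_{i=1}^Rf_{e,i}(\theta),\qquad 
f_{e,i}(\theta)=\max\Big(\Big\{0,\ \frac1R-\theta_i[0]\Big\}\cup\big\{\theta_i[e,w]:w\in W_{e,i}\big\}\Big).$$
It is convex and $1$-Lipschitz, and it depends only on that client's input.

Suppose that the grids are valid, and let $\pi^*$ be uniform on the pairs $(i,x_i^*)$. By (9), $F(\bar h_0(\pi^*))=0$, so $F(\bar h(\pi^*))\le\tau$.

For any distribution $\pi$, put $\theta=\bar h_0(\pi)$. By (8),
$$\pi(i,x_i^*)=\theta_i[0]-\theta_i[1,x_i^*]-\theta_i[2,x_i^*]\ge\frac1R-\frac32\big(f_{1,i}(\theta)+f_{2,i}(\theta)\big).$$
Summing over the groups gives
$$\|\pi-\pi^*\|_1=2\sum_i\Big(\frac1R-\pi(i,x_i^*)\Big)_+\le6F(\bar h_0(\pi)).\tag{10}$$

Take a protocol with accuracy $1/100$ and cost $B$. After running it, client 1 chooses any $\pi$ with $\bar h(\pi)=\hat\theta$. For each group $i$, it guesses a word maximizing $\pi(i,\cdot)$.

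A group with a wrong guess contributes at least $1/R$ to $\|\pi-\pi^*\|_1$. By (10), the expected fraction of wrong guesses is at most
$$6(1/100+2\tau)\le0.1.$$

Stop the protocol after $10B$ bits, which interrupts it with probability at most $0.1$. Then let client 1 announce the guessed root cells, using $2J\log_2\ell$ bits. On every valid input, the transcript now names at least a fraction $0.8$ of the root cells in expectation.

Apply the lifting theorem to each fixing of the protocol's randomness. This gives a randomized decision tree that finds at least a fraction $0.7$ of the root cells in expectation, with $O((B+J\log\ell)/\log N)$ queries. By Lemma 4,
$$B+J\log_2\ell\ge cJ\ell^2\log N .$$

Since $\ell$ is large, the second term on the left can be absorbed. We have $J\ge cQ/\sqrt P$, $\ell^2\ge cP/\log^4Q$ and $\log N\ge c\log Q$. Therefore
$$B\ge c\,Q\sqrt P/\log^3Q .$$

If $Q=P$, then $R=1$ and $\bar h(\pi^*)$ is a generated model, so weak accuracy suffices. This proves Theorem 3. ∎

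### C.6 Proof of Corollary 1

For two clients, $d=2$. Put $\delta=\varepsilon/54$. For the upper bound, run the proof of Theorem 1 with $\mathcal A$ equal to the range of $h$ and $Q=P$.

For the lower bound, apply Theorem 3 with both parameters equal to $P'=\lfloor c\delta^3P\rfloor$. For large $P$, we have $\delta\ge1/P'$. Add a smallest $\delta$-net of $K$ to the range of the resulting hypernetwork. If $c$ is small, the enlarged range has at most $2^P$ points, so it defines a $\delta$-closed $P$-bit hypernetwork. The set $K$ is unchanged and the original generated models remain available, so the lower bound holds for both notions of accuracy. ∎
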